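# Descriptive Dimensionality versus Box-Counting Dimension: A Threshold at Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We address the question of when the descriptive dimensionality (Ddim) of a model class equals the box-counting dimension on which it was modeled. For an i.i.d. class with finite parametric complexity, we take Ddim to be the coefficient $D$ of $\frac12\log n$ in the minimax regret. We compare it with the Hellinger box-counting dimension $b$ and the VC density $v$, and determine all possible triples $(b,D,v)$ with $v<\infty$. If $b<2$, then $D=b$. If $b>2$, then $D$ can be any number in $[b,2v]$. If $b=2$, the exact range is $[2,2\lfloor v\rfloor]$. No smoothness or bound on likelihood ratios is assumed. We also show that the Ddim of $k$-parameter exponential families fills exactly the interval $[k,2k]$.

**Keywords:** descriptive dimension, minimum description length principle, normalized maximum likelihood, box-counting dimension, VC density

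## 1 Introduction

### 1.1 Motivation

This paper studies what the descriptive dimensionality of a model class measures. Yamanishi and Hirai [1] developed this real-valued index from the minimum description length (MDL) principle and used it to detect signs of model changes. They patterned its definition on the box-counting dimension, and listed the Vapnik–Chervonenkis (VC) dimension among related notions. They proved that a regular $k$-parameter class has Ddim $k$, and obtained non-integer values by fusing several classes.

For regular classes the box-counting dimension is also $k$, so these classes cannot tell the two notions apart. Is Ddim just the box-counting dimension of the class? If not, how far apart can they be?

The question has a meaning in coding. Box counting governs the *average* excess codelength of the best universal code, while Ddim governs the *worst-case* excess codelength. We give a complete answer at the level of dimensions.

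### 1.2 Related Work

Shtarkov [2] identified the minimax regret with the parametric complexity, and Rissanen [3] evaluated it for regular classes. Haussler and Opper [4] showed, under an integrability condition, that the minimax average redundancy is asymptotic to $(b/2)\log n$ when the Hellinger box-counting dimension $b\in(0,\infty)$ exists. The inequality $b\le D$ is essentially theirs.

Entropy bounds on the regret were given by Opper and Haussler [5] and Cesa-Bianchi and Lugosi [6] in terms of uniform distances between log-densities. Grünwald and Mehta [7] treated bounded losses. Jia, Polyanskiy and Rakhlin [8] used a Hellinger-type entropy on finite alphabets, and Mourtada [9] characterized the regret of Gaussian location models up to constant factors. These results do not determine the coefficient of $\log n$ for general densities. The VC bounds of Wu et al. [10] concern prediction of labels from features, where the features are not encoded.

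Regret can be infinite while redundancy is finite [11]. Our separations occur when both are logarithmic. Grünwald and Harremoës [12] found an exponential family with finite regret and infinite Jeffreys integral, and our examples in Sec. 4 follow their idea of an atom with much mass nearby. Drmota, Jacquet and Szpankowski [13] obtained regret between $(k/2)\log n$ and $k\log n$ for binary regression with a parameter set that grows with $n$. Our classes are fixed.

We borrow several techniques. Chaining under second moments is due to Pisier [14], and Ibragimov and Has'minskii [15] applied such moment conditions to square roots of likelihoods. We also use the sampling argument of Clarkson and Shor [16], the box argument of Erdős [17], and the idea of sample compression [18]. Assouad [19] showed that every real number $v\ge1$ is a VC density.

### 1.3 Significance of This Paper

(1) *A complete comparison of three dimensions.* For infinite classes with $v<\infty$, the possible values of Ddim are as follows (Theorem 4).

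| Box-counting dimension | Exact range of Ddim |
|---|---|
| $b<2$ | $D=b$ |
| $b=2$ | $2\le D\le2\lfloor v\rfloor$ |
| $b>2$ | $b\le D\le2v$ |

Thus an average redundancy asymptotic to $c\log n$ with $0<c<1$ forces the same worst-case regret. At $c=1$ the regret can be an arbitrarily large multiple of $\log n$.

(2) *A finite-sample bound without regularity conditions.* We bound the parametric complexity by the VC growth function, with the optimal exponent (Theorem 2).

(3) *Non-integer Ddim without model fusion.* A single exponential family with $k$ parameters can have any Ddim in $[k,2k]$, and no other finite value (Theorem 5).

Sec. 2 gives definitions and Sec. 3 the comparison theorems. Secs. 4 and 5 apply them to parametric classes and MDL learning. Sec. 6 concludes. Proofs are in the appendices.

## 2 Descriptive Dimensionality

### 2.1 NML and Parametric Complexity

Let $\mathcal P$ be a nonempty class of probability densities on a $\sigma$-finite space $(\mathcal X,\mu)$. Write $p^n(\boldsymbol x)=\prod_{i=1}^np(x_i)$. The normalizer of the normalized maximum likelihood (NML) distribution is
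$$C_n(\mathcal P)=\sup_{\mathcal P_0\subset\mathcal P\text{ finite}}\int\max_{p\in\mathcal P_0}p^n\,d\mu^n ,$$
and $\log C_n$ is the *parametric complexity*. Using finite subclasses avoids measurability problems. On a countable alphabet this is the usual Shtarkov sum.

We have $C_0=1$ and $C_n\le C_1^n$. Also $C_n\le C_{n+1}$, as one sees by fitting only the first $n$ observations. Hence NML exists exactly when $C_1<\infty$. **We assume $C_1<\infty$ throughout.**

### 2.2 Definition of the Three Dimensions

In [1], Ddim is defined through a count $m_n$ of Kullback–Leibler neighborhoods needed to account for $C_n$. Theorem 1 there gives $\log m_n(1/\sqrt n)=\log C_n+O(1)$ for regular classes, so that Ddim is the growth exponent of $C_n$. The count refers to maximum likelihood estimates, which in general need not exist or be unique. We therefore take the exponent as the definition, and make no claim about $m_n$ for irregular classes.

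Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. Let $N(\epsilon)$ be the least number of closed $h$-balls of radius $\epsilon$, centered in $\mathcal P$, that cover $\mathcal P$. The *growth function* $\Pi(m)$ is the largest number of patterns
$$\big(1[p(x_i)>t_i]\big)_{i\le m},\qquad p\in\mathcal P,$$
on $m$ test pairs $(x_i,t_i)\in\mathcal X\times\mathbb R$.

**Definition 1.** The descriptive dimension, box-counting dimension and VC density of $\mathcal P$ are
$$\mathrm{Ddim}=\limsup_{n\to\infty}\frac{2\log C_n}{\log n},\quad \mathrm{Bdim}=\limsup_{\epsilon\to0}\frac{\log N(\epsilon)}{\log(1/\epsilon)},\quad \mathrm{Vdim}=\limsup_{m\to\infty}\frac{\log\Pi(m)}{\log m}.$$

If the subgraphs of the densities have VC dimension $d$, Sauer's lemma gives $\Pi(m)\le\sum_{j\le d}\binom mj$, so $\mathrm{Vdim}\le d$.

## 3 Relation of Ddim to Other Dimensions

### 3.1 Box-Counting Dimension

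**Theorem 1.** *For all $n\ge1$ and $\epsilon>0$,*
$$\tfrac12\min\{N(\epsilon),e^{n\epsilon^2/2}\}\le C_n\le4\Big(\sum_{j\ge0}2^{-j}\sqrt{N(2^{-j}/\sqrt n)}\Big)^2.\tag{1}$$
*Hence $\mathrm{Bdim}\le\mathrm{Ddim}$, and the same inequality holds for the lower limits. If $\mathrm{Bdim}<2$, then $\mathrm{Ddim}=\mathrm{Bdim}$.*

See Appendix A for the proof. The threshold has a simple explanation. A perturbation of Hellinger size $\epsilon\ll n^{-1/2}$ can move mass $\epsilon^2$ to a new symbol, which the sample shows with probability about $n\epsilon^2$. Then $\epsilon^{-b}$ such perturbations contribute $n\epsilon^{2-b}$ to $C_n$. This vanishes at fine scales exactly when $b<2$.

### 3.2 VC Density

**Theorem 2.** *For $m\ge n$,*
$$C_n\le\frac{\Pi(m)}{\Pr[\mathrm{Bin}(m,1/C_1)\ge n]}.\tag{2}$$
*In particular, $C_n\le2\,\Pi(\lceil nC_1\rceil)$ and $\mathrm{Ddim}\le2\,\mathrm{Vdim}$.*

See Appendix B for the proof. For subgraph VC dimension $d$, taking $m$ slightly above $nC_1$ gives $C_n\le(1+o(1))(nC_1)^d/d!$.

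Even the constant is nearly optimal when $C_1$ is large. Take all distributions that give mass $(S-1)/M$ to each of $d$ symbols from $\{1,\dots,M\}$ and the rest to $0$. This class has subgraph VC dimension at most $d$ and $C_1\le S$. The sequences with exactly $d$ nonzero entries, all distinct, give $\liminf_{M\to\infty}C_n\ge\binom nd(S-1)^d$.

### 3.3 The Critical Dimension

At the threshold, the fractional part of the VC density cannot contribute to Ddim.

**Theorem 3.** *Let $r\ge1$ be an integer. If $\mathrm{Bdim}\le2$ and $\Pi(m)=o(m^{r+1})$, then $\mathrm{Ddim}\le2r$.*

See Appendix C for the proof. It shows that, up to a constant factor and an error $O(n^r)$, the maximum likelihood is reached by densities specified by $r-1$ observations and $O(\log n)$ extra bits. Choosing the observations costs a factor $O(n^{r-1})$. By Theorem 1, the extra bits cost only $n^{1+o(1)}$.

### 3.4 All Possible Values

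There are no further constraints, apart from the elementary fact that infinite classes have $\mathrm{Vdim}\ge1$.

**Theorem 4.** *Let $v<\infty$. A triple $(b,D,v)$ equals $(\mathrm{Bdim},\mathrm{Ddim},\mathrm{Vdim})$ for some class with $C_1<\infty$ if and only if it is $(0,0,0)$, or $v\ge1$ and one of the following holds:*

1. *$0\le b<2$ and $D=b$;*
2. *$b=2$ and $2\le D\le2\lfloor v\rfloor$;*
3. *$b>2$ and $b\le D\le2v$.*

*Each such triple is attained on a countable alphabet by a class for which all three upper limits are limits.*

See Appendix D for the proof. For example, let $v=1.9$. The largest possible Ddim is $2$ when $b=2$, and it is $3.8$ for every $b\in(2,3.8]$.

## 4 Ddim of Parametric Classes

We next ask what remains of the identity $\mathrm{Ddim}=k$ without regularity. Let $\mathcal P=\{p_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^k$.

**Theorem 5.**

*(a) If $\mathcal X\subset\mathbb R^l$ and $(\theta,x)\mapsto p_\theta(x)$ is definable in an o-minimal expansion of the real field, then $\mathrm{Ddim}\le2k$.*

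*(b) If $p_\theta(x)=\exp(\theta\cdot\sigma(x)-\Lambda(\theta))$ is an exponential family, with any base measure and any $\Theta$, then $\mathrm{Ddim}\le2k$. If the family is minimal and $\Theta$ has an interior point, then $\mathrm{Ddim}\ge k$.*

*(c) For every $D\in[k,2k]$, some minimal $k$-parameter exponential family with $\Theta=[e,\infty)^k$ has $\log C_n\sim(D/2)\log n$.*

See Appendix E for the proof. Part (a) covers densities built from polynomials, exponentials, logarithms and finitely many case distinctions. For these classes and for exponential families, the parametric complexity is therefore either infinite or at most $(k+o(1))\log n$.

## 5 Relation to MDL Learning

Let $\mathcal X$ be countable, let $\mathcal F$ be a finite family of classes, and let the data come from $p^*\in\mathcal P^*\in\mathcal F$. The MDL learning algorithm of [1] outputs the NML distribution $\hat p$ of the class with the shortest NML codelength. Let $d_B^{(n)}$ be the Bhattacharyya distance per observation. The proof of Theorem 3 in [1] shows, without using regularity, that
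$$\Pr[d_B^{(n)}(\hat p,p^*)>\epsilon]\le|\mathcal F|\,C_n(\mathcal P^*)^{1/2}e^{-n\epsilon}.$$
Theorem 2 turns this into a combinatorial bound.

**Corollary 1.** *With $\Pi$ and $C_1$ those of $\mathcal P^*$,*
$$\Pr[d_B^{(n)}(\hat p,p^*)>\epsilon]\le|\mathcal F|\sqrt{2\,\Pi(\lceil nC_1\rceil)}\;e^{-n\epsilon}.$$

For the classes in Theorem 5, the factor before $e^{-n\epsilon}$ is at most $n^{k/2+o(1)}$, compared with $O(n^{k/4})$ in the regular case.

## 6 Conclusion

We have determined the joint range of Ddim, the box-counting dimension and the VC density. Ddim equals the box-counting dimension below two. From two onward it also responds to perturbations too small for box counting at scale $n^{-1/2}$ to see, and the VC density gives the exact limit on their effect.

By Theorems 1 and 5, $\mathrm{Ddim}=\mathrm{Bdim}$ for every one-parameter exponential family. We have not determined whether this holds for exponential families with more parameters.

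## Appendix A. Proof of Theorem 1

Put $f_p=\sqrt{p^n}\in L^2(\mu^n)$. Then
$$\langle f_p,f_q\rangle=(1-h(p,q)^2/2)^n,\qquad\|f_p-f_q\|_2\le\sqrt n\,h(p,q).$$

*Lower bound.* For any finite $M\le N(\epsilon)$, a greedy choice gives $M$ members at pairwise distances greater than $\epsilon$. Call the corresponding functions $f_1,\dots,f_M$. By Cauchy–Schwarz,
$$M=\int\sum_if_i^2\le\int\big(\max_if_i\big)\sum_if_i\le C_n^{1/2}\big(M+M^2e^{-n\epsilon^2/2}\big)^{1/2}.$$
This proves the first inequality of (1). Take $\epsilon_n=(\log n)/\sqrt n$. Then $e^{n\epsilon_n^2/2}$ grows faster than any polynomial and $\epsilon_{n+1}/\epsilon_n\to1$, which gives the comparison of both upper and lower limits.

*Upper bound.* We may assume the series is finite. Choose minimal nets at radii $\epsilon_j=2^{-j}/\sqrt n$, and link each point of net $j\ge1$ to a nearest point of net $j-1$. For any $M$ functions, $\|\max_i|g_i|\|_2\le\sqrt M\max_i\|g_i\|_2$. Telescoping along the links gives, for a finite subclass $\mathcal P_0$,
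$$\Big\|\max_{p\in\mathcal P_0}f_p\Big\|_2\le\sqrt{N(\epsilon_0)}+\sum_{j=1}^J2^{1-j}\sqrt{N(\epsilon_j)}+2^{-J}\sqrt{|\mathcal P_0|}.$$
Letting $J\to\infty$ proves the second inequality. Summing a geometric series yields, for $\beta<2$,
$$N(\epsilon)\le A\epsilon^{-\beta}\text{ on }(0,1]\quad\Longrightarrow\quad C_n\le K_\beta A\,n^{\beta/2}.\tag{3}$$
The last assertion follows. $\square$

## Appendix B. Proof of Theorem 2

Fix a finite subclass $\mathcal P_0$. Put $F=\max_{p\in\mathcal P_0}p$ and $S=\int F\,d\mu\le C_1$. Draw $m$ independent pairs $(x_i,t_i)$ from $\{0\le t<F(x)\}$ under the probability measure $d\mu\,dt/S$. Each subgraph $A_p=\{t<p(x)\}$ has probability $1/S$.

Fix $T\subset\{1,\dots,m\}$ of size $s$. Let $\hat p$ be the first maximizer of $p^s(\boldsymbol x_T)$ in $\mathcal P_0$. It depends only on $\boldsymbol x_T$. Hence the probability that $A_{\hat p}$ contains exactly the pairs indexed by $T$ is
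$$S^{-s}\int\hat p^{\,s}(\boldsymbol x_T)\,d\mu^s\cdot(1-1/S)^{m-s}=C_s(\mathcal P_0)\,S^{-s}(1-1/S)^{m-s}.$$
On this event $T$ is a pattern, so at most $\Pi(m)$ of these events occur at once. Summing over $T$ gives
$$\sum_{s=0}^m\Pr[\mathrm{Bin}(m,1/S)=s]\,C_s(\mathcal P_0)\le\Pi(m).$$
Since $C_s$ is nondecreasing and $S\le C_1$, we obtain (2). Finally, $\Pr[\mathrm{Bin}(m,q)\ge\lfloor mq\rfloor]\ge1/2$ by [20], which gives the bound for $m=\lceil nC_1\rceil$. $\square$

## Appendix C. Proof of Theorem 3

It suffices to bound $C_n(\mathcal P_0)$ uniformly over finite $\mathcal P_0\subset\mathcal P$. Constants, written $K$, may depend on $\mathcal P$ and $r$ but not on $n$ or $\mathcal P_0$. We take $n$ larger than a constant, and *polynomial* means at most $n^K$. All selections below are from finite ordered sets and are therefore measurable.

Put $S=C_1(\mathcal P)$. Change the base measure to the probability measure $\nu$ proportional to $(\max_{\mathcal P_0}p)\,\mu$. This preserves $C_n$ and all distances, does not increase the growth function, and makes $0\le p\le S$ on $\mathcal P_0$. Define
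$$\mathcal P'=\Big\{\frac{p+2/n}{1+2/n}:p\in\mathcal P_0\Big\}.$$
Passing to $\mathcal P'$ preserves the bound $S$ and does not increase the growth function, $L^1$ distances or Hellinger distances. Since $\|p-q\|_1\le2h(p,q)$ and $\mathrm{Bdim}\le2$, either class can be partitioned into at most $K\delta^{-3}$ *cells* of $L^1$ diameter at most $\delta$, for any $\delta\le1$.

A *$k$-rule* is a measurable map $\phi:\mathcal X^k\to\mathcal P'$. For a set $\Phi$ of $k$-rules, put
$$M_\Phi(\boldsymbol x)=\max_{\phi\in\Phi}\max_I\ \phi[\boldsymbol x_I]^n(\boldsymbol x),$$
where $I$ ranges over lists of $k$ distinct indices in $\{1,\dots,n\}$.

### C.1 Compression to a Bounded Number of Observations

**Lemma 1.** *There are a constant $k_0\ge r$ and a set $\Phi$ of polynomially many $k_0$-rules with $C_n(\mathcal P_0)\le e^2\int M_\Phi+2$.*

*Proof.* Partition $\mathcal P_0$ into $J$ cells of diameter at most $n^{-4}$, with $J$ polynomial. For a sample $\boldsymbol x$, let $\hat p$ be the first likelihood maximizer, $Q$ its cell, and $g$ the first member of $Q$. For $p\in Q$, the set $B_p=\{p>g+1/n\}$ has measure at most $n^{-3}$. Let $T=\{i:x_i\in B_{\hat p}\}$.

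We first discard samples with large $T$. Fix $Q$ and $1\le s\le n$, put $U_s=\bigcup_{p\in Q}B_p^s$, and draw $m=n^3$ points from $\nu$. A given set of $s$ indices is the pattern of some $B_p$ with probability at least
$$\nu^s(U_s)(1-1/m)^{m-s}\ge\nu^s(U_s)/e.$$
Hence $\binom ms\nu^s(U_s)\le e\,\Pi(m)$. Bound $\hat p$ by $S$ on $T$ and by $g+1/n$ elsewhere. The samples with cell $Q$ and $|T|=s$ then contribute to $C_n(\mathcal P_0)$ at most
$$\binom nsS^s\nu^s(U_s)(1+1/n)^{n}\le e^2\,\Pi(n^3)(S/n^2)^s.$$
For a large constant $s_0$, the sum over all $Q$ and all $s>s_0$ is at most $1$.

Now suppose $|T|\le s_0$. Start with the list $I=T$ and repeat the following step.

> Put $l_i=\lfloor n\hat p(x_i)\rfloor/n$ for $i\in I$. Let $q$ be the first member of $Q$ with $q(x_i)\ge l_i$ for all $i\in I$. Stop if $\hat p(x_i)\le q(x_i)+2/n$ for every $i\le n$. Otherwise append the first violating index to $I$.

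Such a $q$ exists because $\hat p$ qualifies, and it is determined by $Q$, the levels $l$ and $\boldsymbol x_I$. A violating index $i$ is not in $I$, hence not in $T$, so $q(x_i)<g(x_i)-1/n$. Thus $x_i$ lies in a set of measure at most $n^{-3}$ determined by $(Q,l,\boldsymbol x_I)$.

Consider samples with $|T|=s$ for which at least $\ell$ indices are appended. There are at most $J(2Sn^2)^{s+\ell}$ choices of the cell, the first $s+\ell$ indices and their levels. Each choice contributes at most $eS^{s+\ell}n^{-3\ell}$. The total over $s\le s_0$ is at most
$$eJ(s_0+1)(2S^2n^2)^{s_0}(2S^2/n)^\ell,$$
which is at most $1$ for a large constant $\ell$.

On every remaining sample the procedure stops with $|I|\le k_0:=\max(r,s_0+\ell)$, and then $\hat p^{\,n}(\boldsymbol x)\le\prod_i(q(x_i)+2/n)$. For each $(Q,l)$ take the rule $\boldsymbol x_I\mapsto(q+2/n)/(1+2/n)$, with $q=g$ if no member qualifies, and pad it with unused arguments. There are polynomially many such rules, and $(1+2/n)^n\le e^2$. $\square$

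### C.2 Removing One Observation

Let $(Z,\lambda)$ be a probability space. Let $\mathcal A$ be a finite family of measurable sets, partitioned into $J$ cells, with at most $\Pi(m)$ patterns on any $m$ points. For $z\in Z^k$, write $z\subset A$ if $A$ contains every coordinate of $z$, and write $z_{-i}$ for $z$ without coordinate $i$.

Given a set $\Gamma$ of measurable maps $Z^{k-1}\to\mathcal A$, say that a cell $Q$ is *served at $z$* if $z\subset\gamma(z_{-i})\in Q$ for some $\gamma\in\Gamma$ and some $i$. Let $\mathcal A(z)$ consist of the sets $A\supset z$ whose cell is not served at $z$.

**Lemma 2.** *Let $k,t,u$ be positive integers with $\Pi(kt+u-1)<ut^k$, and let $0<\delta\le1/2$. There is a set $\Gamma$ of at most $(J/\delta)^{K(k,t,u)}$ maps with the following property. For $z$ outside a set of measure at most $\delta$, the family $\mathcal A(z)$ is covered by $u-1$ balls of radius $\delta$, centered in $\mathcal A$, for the distance $\lambda(A\triangle A')$.*

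For $u=1$, this means that $\mathcal A(z)$ is empty.

*Proof.* Start with $\Gamma=\emptyset$ and add maps while the property fails. If it fails, then on a set of $z$ of measure greater than $\delta$ we can choose $A_1(z),\dots,A_u(z)\in\mathcal A(z)$ at pairwise distances greater than $\delta$.

Draw $y_1,\dots,y_{u-1}$ from $\lambda$. As long as two of these sets have the same pattern on the points drawn, the next point separates them with probability at least $\delta$. So all $u$ patterns on $y$ are distinct with probability at least $\delta^{u-1}$. By Fubini's theorem and pigeonholing, we can fix $y$, cells $Q_1,\dots,Q_u$, distinct patterns $\tau_1,\dots,\tau_u$, and a set $H\subset Z^k$ with
$$\lambda^k(H)\ge\eta:=\delta^uJ^{-u}2^{-u^2},$$
such that for $z\in H$ the set $A_a(z)$ lies in $Q_a$ and has pattern $\tau_a$ on $y$.

Draw an independent array $(z_{ij})_{i\le k,\,j\le t}$ from $\lambda$. For $\omega\in\{1,\dots,t\}^k$ put $z^\omega=(z_{1\omega_1},\dots,z_{k\omega_k})$. Jensen's inequality, applied once for each row, gives
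$$\Pr[z^\omega\in H\text{ for all }\omega]\ge\eta^{t^k}.$$
On this event, two of the $ut^k$ indexed sets $A_a(z^\omega)$ have the same pattern on the array together with $y$. They must share the index $a$. Hence for some fixed $a$ and $\omega\ne\omega'$,
$$\Pr\big[z^\omega\in H,\ z^{\omega'}\in H,\ z^{\omega'}\subset A_a(z^\omega)\big]\ge\eta':=\eta^{t^k}/(ut^{2k}).$$

Choose $i$ with $\omega_i\ne\omega'_i$. Fix the array entries outside $z^{\omega'}$ so that the conditional probability is still at least $\eta'$. Then $z^\omega$ is a function of $z^{\omega'}_{-i}$. Define $\gamma(z^{\omega'}_{-i})=A_a(z^\omega)$ when $z^\omega\in H$, and let $\gamma$ be a fixed member of $\mathcal A$ otherwise.

Adding $\gamma$ serves $Q_a$ on a subset of $H$ of measure at least $\eta'$, where it was not served before. The pairs $(z,Q)$ have total measure $J$, so the process ends within $J/\eta'$ steps. $\square$

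**Lemma 3.** *Let $k\ge r$ be a constant and $\Phi$ a set of polynomially many $k$-rules. There is a set $\Psi$ of polynomially many $(k-1)$-rules with*
$$\int M_\Phi\le2^k\int M_\Psi+Kn^r.$$

*Proof.* Take $u=1$ if $k\ge r+1$, and $u=t$ if $k=r$. Since $\Pi(m)=o(m^{r+1})$, in both cases $\Pi(kt+u-1)<ut^k$ for a large constant $t$.

Put $G=n^{k+1}|\Phi|$ and $\delta=1/G$. Let $Z=\mathcal X\times\{1,\dots,G\}$, with $\lambda$ the product of $\nu$ and the uniform distribution. For $p\in\mathcal P'$ put
$$A_p=\{(x,j):p(x)>S\delta j\},$$
and regard these sets as indexed by $p$. Rounding to the grid gives
$$\|p-q\|_1\le S\lambda(A_p\triangle A_q)+S\delta.\tag{4}$$

Partition $\mathcal P'$ into cells of $L^1$ diameter at most $\delta$ and apply Lemma 2. Each $\gamma\in\Gamma$ and each choice of its $k-1$ grid arguments defines a $(k-1)$-rule. Let $\Psi$ consist of these polynomially many rules and one constant rule.

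Fix a list $I$ and $\phi\in\Phi$. Write $x=\boldsymbol x_I$, let $y$ be the rest of the sample, and put $p=\phi[x]$. We bound $p^k(x)p^{n-k}(y)$ in three cases, which depend only on $x$ and $\phi$.

*Case 1: $p(x_i)\le4S\delta$ for some $i$.* The integral over this case is at most $4S^k\delta$.

In the other cases, let $W$ be the set of grid vectors $j$ with $p(x_i)/2\le S\delta j_i<p(x_i)$ for all $i$. Then $(x,j)\subset A_p$ for $j\in W$, and $|W|\ge p^k(x)(4S\delta)^{-k}$.

*Case 2: the cell of $p$ is served at $(x,j)$ for some $j\in W$.* Then a rule of $\Psi$, applied to $k-1$ entries of $x$, gives a density $q$ with $\|p-q\|_1\le\delta$ and $q(x_i)\ge p(x_i)/2$ for all $i\le k$. Hence
$$p^k(x)p^{n-k}(y)\le2^kM_\Psi(\boldsymbol x)+S^k|p^{n-k}(y)-q^{n-k}(y)|.$$
The choice of $q$ does not involve $y$, so the last term has integral at most $S^kn\delta$.

*Case 3: $A_p\in\mathcal A(x,j)$ for every $j\in W$.* Put
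$$R(x,j,y)=\max\{f^{n-k}(y):f=\phi'[x],\ \phi'\in\Phi,\ A_f\in\mathcal A(x,j)\},$$
with $\max\emptyset=0$. The bound on $|W|$ gives
$$p^k(x)p^{n-k}(y)\le(4S)^k\,\delta^k\sum_jR(x,j,y),$$
where the sum is over all grid vectors and does not depend on $\phi$.

We always have $\int R\,d\nu^{n-k}(y)\le|\Phi|$. Outside the exceptional set of Lemma 2, (4) places every $f$ in the maximum within $L^1$ distance $2S\delta$ of one of $u-1$ densities. There the integral is at most $u-1+2Sn\delta|\Phi|$. So the right side has total integral at most $(4S)^k(u-1+3Sn\delta|\Phi|)$.

Sum the error terms of Cases 1 and 2 over $\phi$ and $I$, and the bound of Case 3 over $I$. We get
$$\int M_\Phi\le2^k\int M_\Psi+Kn^k\big(u-1+n\delta|\Phi|\big).$$
Here $n^{k+1}\delta|\Phi|=1$, and $u=1$ unless $k=r$. $\square$

### C.3 Completion of the Proof

Apply Lemma 1, then Lemma 3 for $k=k_0,\dots,r$. We obtain a set $\Psi$ of at most $n^L$ rules with $r-1$ arguments, where $L$ is a constant. Sum over the lists $I$ and bound the density by $S$ at the selected observations. This gives
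$$C_n(\mathcal P_0)\le Kn^r+Kn^{r-1}\max\{C_n(\mathcal G):\mathcal G\subset\mathcal P',\ |\mathcal G|\le n^L\}.$$

Fix $\kappa\in(0,1)$. For $\epsilon\le1$, the covering number of such a class $\mathcal G$ is at most
$$\min\{n^L,N(\epsilon/2)\}\le\min\{n^L,K_\kappa\epsilon^{-2-\kappa}\}\le K_\kappa n^{L\kappa}\epsilon^{-(2+\kappa)(1-\kappa)}.$$
Since $(2+\kappa)(1-\kappa)<2$, (3) gives $C_n(\mathcal G)\le K'_\kappa n^{1+L\kappa}$. Therefore $\mathrm{Ddim}\le2r+2L\kappa$. The constant $L$ does not depend on $\kappa$, so we may let $\kappa\to0$. $\square$

## Appendix D. Proof of Theorem 4

### D.1 Necessity

A finite class has the triple $(0,0,0)$. An infinite class has $\Pi(m)\ge m+1$, because a new test pair can always separate two members that share a pattern. So $v\ge1$. The other conditions follow from Theorems 1 and 2, and from Theorem 3 with $r=\lfloor v\rfloor$.

### D.2 Sparse Hypergraphs

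**Lemma 4.** *Let $\alpha\ge1$, $r=\lceil\alpha\rceil$, and $16\le M=M_1\le\dots\le M_r\le M^\tau$. There is an $r$-partite $r$-uniform hypergraph with part sizes $M_i$ whose edge set $E$ satisfies*
$$\tfrac12M^{\alpha-r}\prod_iM_i\le|E|\le2M^{\alpha-r}\prod_iM_i,$$
*and in which any $m$ vertices span at most $K(\alpha,\tau)\,m^\alpha$ edges.*

*Proof.* If $\alpha=r$, take all edges. Otherwise keep each edge independently with probability $M^{\alpha-r}$. The mean of $|E|$ is at least $16$, so by Chebyshev's inequality the first condition fails with probability at most $1/4$.

A set of $m$ vertices spans on average at most
$$\min(m,M)\,m^{r-1}M^{\alpha-r}\le m^\alpha\min(1,m/M)^{r-\alpha}$$
edges. A binomial variable $X$ satisfies $\Pr[X\ge s]\le(e\,\mathbb EX/s)^s$ for $s\ge\mathbb EX$. So for $K\ge e^2$, the set spans at least $Km^\alpha$ edges with probability at most
$$\exp\{-Km^\alpha(1+(r-\alpha)\log_+(M/m))\}\le M^{-Kcm},$$
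where $c=\min(\alpha-1,r-\alpha)>0$ and we used $m^{\alpha-1}\ge(\alpha-1)\log m$.

There are at most $M^{(\tau+r)m}$ such sets. If $Kc\ge\tau+r+1$, the second condition fails with probability at most $\sum_{m\ge1}M^{-m}\le1/15$. $\square$

### D.3 Three Types of Classes

Fix $\alpha\ge1$ and $r=\lceil\alpha\rceil$. Choose $j_0\ge4$ with $r\sum_{j\ge j_0}j^{-2}\le1/2$. For each $j\ge j_0$, take a hypergraph $E_j$ from Lemma 4 with $M=2^j$, on its own vertex set, and call it block $j$. Give the vertices positive weights $w$ that are constant on each part and total at most $j^{-2}$ on each part.

The alphabet consists of all vertices and a symbol $0$. For a vertex set $A$, let $p_A$ give mass $w(x)$ to each $x\in A$ and mass $1-w(A)$ to $0$. The class consists of $p_\emptyset$ and all $p_A$ with $A$ an edge. Then $C_1\le3/2$, and for edges $A,A'$ of one block,
$$h^2(p_A,p_{A'})=w(A\triangle A'),\qquad h^2(p_A,p_\emptyset)\le2w(A).\tag{5}$$

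Consider $m$ test pairs, involving a set $Y$ of vertices of which $m_j$ lie in block $j$. The members with $A\cap Y=\emptyset$ give at most $m+1$ patterns, determined by their mass at $0$. Otherwise $A\cap Y$ determines the block and hence the pattern. Block $j$ has at most $rm_j^\alpha$ nonempty intersections of size less than $r$, in addition to the edges spanned by $Y$. Thus
$$\Pi(m)=O(m^r)\text{ always},\qquad\Pi(m)=O(m^\alpha)\text{ if }\tau\text{ is bounded over the blocks}.\tag{6}$$

**Types I and II.** Let all parts have size $2^j$ and all vertices of block $j$ have weight $w_j$. Then $\Pi(r2^j)\ge|E_j|\ge2^{j\alpha}/2$, so $\mathrm{Vdim}=\alpha$. By (5),
$$N(\epsilon)\le1+\sum_{j:\,2rw_j>\epsilon^2}|E_j|,\qquad N(\sqrt{w_j}/2)\ge|E_j|.$$

For $\mathrm I(\alpha)$, take $w_j=2^{-2^j}$. Then $N(\epsilon)=O(\log^\alpha(1/\epsilon))$, and Theorem 1 gives the triple $(0,0,\alpha)$.

For $\mathrm{II}(\beta)$ with $\beta>0$, take $\alpha=\max(1,\beta/2)$ and $w_j=j^{-2}2^{-2\alpha j/\beta}$. Then $N(\epsilon)=\epsilon^{-\beta+o(1)}$. Theorem 1, together with Theorem 2 when $\beta\ge2$, gives the triple $(\beta,\beta,\alpha)$. In both types all three limits exist.

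**Type III.** Let $\alpha>1$. In block $j$ take $M_i=M^{\rho_j^{\,i-1}}$, and give each vertex of part $i$ the weight $j^{-2}/M_i$. Here either $\rho_j=\rho$ is a fixed integer at least $2$, or $\rho_j=j$. We claim that
$$\frac{2\log C_n}{\log n}\to2\alpha,\qquad\begin{cases}\mathrm{Bdim}\le\frac{2\rho}{\rho-1},\ \ \mathrm{Vdim}\le\alpha&\text{if }\rho_j=\rho,\\[2pt]\mathrm{Bdim}\le2,\ \ \mathrm{Vdim}\le\lceil\alpha\rceil&\text{if }\rho_j=j.\end{cases}\tag{7}$$

The bounds on Vdim follow from (6). For Bdim, put $\delta=\epsilon^2/(2r)$ and call a part *heavy* if its vertex weight exceeds $\delta$. By (5), blocks without heavy parts lie within $\epsilon$ of $p_\emptyset$. Two edges of a block that agree on its heavy parts lie within $\epsilon$ of each other.

Only $O(\log(1/\delta))$ blocks have heavy parts. If the heavy parts of block $j$ are $1,\dots,i$, then $M_i<1/\delta$, and the block needs at most
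$$M_1\cdots M_i\le M_i^{\rho_j/(\rho_j-1)}\le\delta^{-\rho_j/(\rho_j-1)}$$
balls. Any fixed finite number of blocks needs $O(1)$ balls. Both bounds on Bdim follow.

For the lower bound on $C_n$, choose $j$ with $n\le2^j<2n$. Each $A\in E_j$ has $w(A)\le1/(2n)$. Summing over sequences that contain each vertex of one such edge once, and $0$ elsewhere, gives
$$C_n\ge\tfrac14\,n(n-1)\cdots(n-r+1)\,M^{\alpha-r}j^{-2r}=n^{\alpha-o(1)}.$$

For the upper bound, group the sequences by their set $T$ of nonzero symbols. Only subsets of edges contribute. On the group of $T$, the maximum likelihood is at most $p_T^n$. By a union bound over the positions of the symbols with $nw(x)<1$, the group contributes at most $\prod_{x\in T}\min(1,nw(x))$.

In block $j$, the nonempty sets $T$ that miss a part contribute at most $2^rn^{r-1}j^{-2}$. The edges contribute at most
$$2M^{\alpha-r}\min(M,n)\,n^{r-1}j^{-2}\le2n^\alpha j^{-2}.$$
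Summing over $j$ gives $C_n=O(n^\alpha)$, which proves (7).

### D.4 Sufficiency

Take a finite union of classes on disjoint alphabets. Each of $C_n$, $N(\epsilon)$ for $\epsilon<1$, and $\Pi(m)$ lies between the maximum and the sum of its values on the components. So each dimension of the union is the maximum over the components.

Given an admissible triple with $v\ge1$, take the union of:

- $\mathrm I(v)$;
- $\mathrm{II}(b)$, if $b>0$;
- a class of type III with $\alpha=D/2$, if $D>b$.

When $b>2$, use a fixed $\rho$ with $2\rho/(\rho-1)\le b$. When $b=2$, use $\rho_j=j$, and note that $\lceil D/2\rceil\le\lfloor v\rfloor$. The union has the triple $(b,D,v)$. Each value is a limit for a component that attains it, hence also for the union. $\square$

## Appendix E. Proof of Theorem 5

(a) In an o-minimal expansion of the real field, a definable family of sets indexed by $k$ parameters has VC density at most $k$ ([21]; see also [22, Theorem 2]). Apply this to the subgraphs and use Theorem 2.

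(b) Test pairs with $t_i\le0$ give constant bits. For the others, the pattern records the position of $(\theta,\Lambda(\theta))$ relative to the hyperplanes
$$\{(\theta,w)\in\mathbb R^{k+1}:\theta\cdot\sigma(x_i)-w=\log t_i\}.$$
Choose one $\theta$ for each pattern. Raise the $t_i$ slightly so that the patterns are unchanged and none of these points lies on a hyperplane.

The points lie on the boundary of the epigraph of $\Lambda$, which is convex. By the zone theorem of Aronov, Pellegrini and Sharir [23], the boundary of a convex set meets $O(m^k\log m)$ cells of an arrangement of $m$ hyperplanes in $\mathbb R^{k+1}$. So $\mathrm{Vdim}\le k$, and Theorem 2 gives $\mathrm{Ddim}\le2k$.

For a minimal family, $\nabla^2\Lambda$ is positive definite near an interior point. Hence $h(p_\theta,p_{\theta'})\ge c|\theta-\theta'|$ on a small ball, and $\mathrm{Ddim}\ge\mathrm{Bdim}\ge k$.

(c) The normalizer $C_n$ is multiplicative over products of classes. It therefore suffices to treat $k=1$ and $D\in[1,2]$.

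Put $\gamma=2/D\in[1,2]$. On $\{0,1,2,\dots\}$ take the base weights and statistic
$$a_0=1,\quad\sigma(0)=0,\qquad a_j=\frac{j^{-\gamma}}{\log^2(j+1)},\quad\sigma(j)=-e^{-j}\quad(j\ge1).$$
Write $\theta=e^u$ with $u\ge1$. Then $C_1\le\sum_ja_j<\infty$.

Define $y(u)\in\ell^2$ by $y_j(u)=\sqrt{a_j}\exp(-e^{u-j}/2)$ for $j\ge1$. The square roots of the probabilities form the vector $(1,y)/\sqrt{1+\|y\|^2}$. This map is bi-Lipschitz on bounded sets, so we may count boxes on the curve $y$.

For integers $1\le u<u'\le J$, the $u$th coordinates of $y(u)$ and $y(u')$ differ by at least $(e^{-1/2}-e^{-e/2})\sqrt{a_J}$. Hence $N(\epsilon)\ge\epsilon^{-D+o(1)}$. By Theorem 1, $\liminf 2\log C_n/\log n\ge D$. For $D=2$, part (b) finishes the proof.

For $D<2$ we have $\gamma>1$, and
$$\|y'(u)\|^2\le K\sum_jj^{-\gamma}e^{-|u-j|}\le K'u^{-\gamma},\qquad\|y(u)\|^2\le Ku^{1-\gamma}.$$
Put $U=\epsilon^{-D}$. The part of the curve with $u\le U$ has length $O(U^{1-\gamma/2}\log U)=O(\epsilon U\log U)$.

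All coordinates are positive and decreasing, so $\|y(u)-y(u')\|^2\le\|y(u)\|^2-\|y(u')\|^2$ for $u<u'$. The part with $u>U$ therefore splits into at most $1+\|y(U)\|^2/\epsilon^2=O(U)$ pieces of diameter at most $\epsilon$. Thus $N(\epsilon)=O(\epsilon^{-D}\log(1/\epsilon))$, and Theorem 1 gives $\mathrm{Ddim}=D$. $\square$
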